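# A short proof of consistency of kernel smoothing spline estimates of non-stationary velocity fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler and Krzyżak (2010) estimate a time-dependent velocity field by fitting a truncated smoothing spline to each time frame and averaging the fits with a kernel. We give a short proof of their $L_2$ consistency theorem which rests on one bound for leverage scores and uses no covering numbers. The design lies in the unit cube and varies slowly in total variation over the support of the kernel, the field is continuous, and the velocities have uniformly bounded moments of some order $q>2$, instead of order eight. Sample sizes and smoothing parameters may depend arbitrarily on the data within deterministic limits. The conditions on these limits are weaker than the original ones.

*AMS classification:* Primary 62G08; secondary 62G20.

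*Key words and phrases:* Consistency, leverage scores, nonparametric regression, smoothing splines.

# 1 Introduction

Particle tracking velocimetry yields noisy velocities of a fluid at scattered positions in a sequence of time frames. Kohler and Krzyżak (2010) treat the reconstruction of the flow as a regression problem. They show that a kernel average of truncated smoothing splines is consistent, even if the positions have no density.

Their proof extends that of Kohler and Krzyżak (2001), and we know of no other. It splits the time average into three terms, and the error within a frame into six terms which are treated in eight steps. The decisive step invokes a uniform deviation inequality and a bound on covering numbers of truncated Sobolev balls (Theorem 9.1 and Lemma 20.6 in Györfi et al. (2002)). Empirical process theory also underlies the rates of convergence in Kohler, Krzyżak and Schäfer (2002).

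Elementary arguments based on leverage scores and exchangeability have been given for linear problems by Forster and Warmuth (2002), Cohen et al. (2015), Mourtada, Vaškevičius and Zhivotovskiy (2021) and Mourtada and Rosasco (2022). The last two papers, on truncated least squares and on ridge regression, are closest to ours in method. They do not yield the theorem. The first is finite-dimensional. The second treats a fixed smoothing parameter $\lambda$, and its bound deteriorates for $\lambda\ll1/n$, whereas splines of order $k$ in dimension $d$ must be handled for data-dependent $\lambda$ almost as small as $n^{-2k/d}$.

In this article we use leverage scores locally. We cut the design space into cubes on each of which the expected sum of the leverage scores is bounded by a constant. This one fact controls the noise, and it also bounds the truncated $L_2$ norm by a penalized empirical norm. The normal equation of the spline then gives the error in a frame, and Jensen's inequality takes care of the time average. The outside results needed are a Sobolev inequality on a cube, Hoeffding's binomial bound and Doob's maximal inequality.

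Besides the leverage technique we borrow three devices. The partition is that of Birman and Solomjak (1967). Working with a majority of good blocks is familiar from median-of-means estimates and from Mendelson (2017). The reverse submartingale property of empirical suprema appears in Pollard (1981); see also Manole and Ramdas (2023). What we contribute is the combination of these devices in Lemmas 1 and 2.

# 2 Definition of the estimates

For $t\in[0,1]$ let $(X_t,Y_t)$ take values in $\mathbb R^d\times\mathbb R^d$. Write $\mu_t$ for the law of $X_t$ and $m(t,x)=\mathbf E\{Y_t|X_t=x\}$ for the velocity field. At time $t_j=j/N$ $(j=0,\dots,N)$ the first $n_{t_j}$ terms of a sequence $(X_i^{(t_j)},Y_i^{(t_j)})$, $i\ge1$, are observed.

Fix an integer $k>d/2$. Let $W^k$ be the space of continuous functions $u:\mathbb R^d\to\mathbb R$ whose weak derivatives of order $k$ are square integrable. For $Q\subseteq\mathbb R^d$ put

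$$J_Q^2(u)=\sum_{|\alpha|=k}\frac{k!}{\alpha_1!\cdots\alpha_d!}\int_Q|\partial^\alpha u(x)|^2\,dx,\qquad J=J_{\mathbb R^d}.$$

For vector-valued functions, $J^2$ is summed over the components. The smoothing spline $\tilde m_j$ of frame $j$ is any measurably chosen minimizer of

$$\frac1{n_{t_j}}\sum_{i=1}^{n_{t_j}}\big\|Y_i^{(t_j)}-f(X_i^{(t_j)})\big\|_2^2+\lambda_{t_j}J^2(f)\qquad\big(f\in(W^k)^d\big);\tag{1}$$

see Duchon (1976) for existence. Let $m_j$ be obtained by truncating each component of $\tilde m_j$ to $[-\beta_N,\beta_N]$. Given a kernel $K:\mathbb R\to[0,\infty)$ vanishing outside $[-a,a]$ and a bandwidth $h_N>0$, the field is estimated by

$$\hat m_N(t,x)=\frac{\sum_{j=0}^N m_j(x)\,K\big((t-t_j)/h_N\big)}{\sum_{j=0}^N K\big((t-t_j)/h_N\big)}.\tag{2}$$

The numbers $\beta_N$ and $h_N$ are deterministic. The parameters $n_{t_j}$ and $\lambda_{t_j}$ may be random and may depend on the data in any way.

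# 3 Main theoretical result

We work under five assumptions.

(A1) $X_t\in[0,1]^d$ a.s. for every $t$.

(A2) For each $j$, the pairs $(X_i^{(t_j)},Y_i^{(t_j)})$, $i\geq1$, are independent copies of $(X_{t_j},Y_{t_j})$.

(A3) $\sup_t\mathbf E\|Y_t\|_2^q<\infty$ for some $q>2$.

(A4) $m$ is continuous on $[0,1]\times[0,1]^d$.

(A5) For every $t$ we have $\beta_N^2\,\delta_N(t)\to0$, where

$$\delta_N(t)=\sup_{j:|t-t_j|\le ah_N}\ \sup_{A\text{ Borel}}|\mu_t(A)-\mu_{t_j}(A)|.$$

**Remark 1.** Two points in the statement of Kohler and Krzyżak (2010) have to be read as they are used in its proof. First, the denominator of (2) must be positive. Their kernels are positive on an interval $[-a_1,a_1]$, and their Lemma 1 secures this point by assuming $Nh_N>1/a_1$.

Second, their (A5) is printed with the window $|t-t_j|\le h_N$, but is applied on the window $|t-t_j|\le ah_N$. For $a\le1$ the printed condition implies ours. For $a>1$ it is insufficient. Take $d=k=1$, $X_0=Y_0=0$, $X_t=Y_t=1$ for $t>0$, and $m(t,x)=x$. Let $K=I_{[-2,2]}$, $h_N=2/(3N)$, $n_{t_j}=N$, $\lambda_{t_j}=1/N$ and $\beta_N=\log N$. All printed conditions hold, but $\hat m_N(0,0)=1/2\ne m(0,0)$ for $N\ge3$.

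**Theorem 1** *Assume (A1)–(A5). Suppose that for all $j$*

$$n_{t_j}\ge n_{min}(N),\qquad 0<\lambda_{min}(N)\le\lambda_{t_j}\le\lambda_{max}(N),$$

*where the limits are deterministic, and that for $N\to\infty$*

$$\beta_N\to\infty,\qquad\lambda_{max}(N)\to0,\qquad h_N\to0,\tag{3}$$

$$\frac{n_{min}(N)\,\lambda_{min}(N)^{d/(2k)}}{\beta_N^2\log\beta_N}\to\infty.\tag{4}$$

*Then, for every $t\in[0,1]$ at which the denominator of (2) is positive for all large $N$,*

$$\mathbf E\int\|\hat m_N(t,x)-m(t,x)\|_2^2\,\mu_t(dx)\to0\qquad(N\to\infty).$$

**Remark 2.** This contains Theorem 1 of Kohler and Krzyżak (2010), read as in Remark 1. They take $q=8$, assume (3) and $n_{t_j}\le n_{max}(N)$, and require (4) with the larger denominator $\beta_N^{4+d/k}\log(n_{max}(N)^2\beta_N^2)$. Their further conditions (9) and (11) are not needed here.

# 4 Proofs

The two lemmas below concern a single frame with scalar response. Let $(X_i,Y_i)$, $i\ge1$, be i.i.d., where $X_i$ has law $\mu$ on $[0,1]^d$ and $Y_i$ is integrable. Put $e_i=Y_i-\mathbf E\{Y_i|X_i\}$. We fix $\lambda\in(0,1]$, write $\|Z\|_{L_q}=(\mathbf E|Z|^q)^{1/q}$ for a random variable $Z$, and set $0/0=0$.

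Suprema over $u$ range over $W^k$. This space is separable for $\sup_{[0,1]^d}|u|+J(u)$, and all the expressions maximized are lower semicontinuous in $u$. Hence the suprema may be taken over a fixed countable set, and they are measurable.

We use three standard inequalities.

* *Sobolev* (Brenner and Scott (2008), Section 4.3). Since $2k>d$, there is $c_0=c_0(d,k)$ such that for every cube $Q$ of side $s$ and every $u\in W^k$, some polynomial $p$ of degree less than $k$ satisfies $\sup_Q|u-p|^2\le c_0s^{2k-d}J_Q^2(u)$.
* *Hoeffding* (1963). If $r$ independent events each have probability at least $1/2$, then the probability that fewer than $r/4$ occur is at most $e^{-r/8}$.
* *Doob* (1953). If the $\sigma$-fields $\mathcal G_\nu$ decrease, $Z\ge0$ and $\gamma>1$, then $\|\sup_\nu\mathbf E\{Z|\mathcal G_\nu\}\|_{L_\gamma}\le\frac{\gamma}{\gamma-1}\|Z\|_{L_\gamma}$.

For a cube $Q$ and a sample of size $n$ define

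$$S_Q(u)=\sum_{i=1}^nI_Q(X_i)u(X_i)^2+n\lambda J_Q^2(u),\qquad L_{i,Q}=\sup_u\frac{I_Q(X_i)u(X_i)^2}{S_Q(u)}\in[0,1].$$

We call $L_{i,Q}$ the leverage score of $X_i$ in $Q$.

**Lemma 1** *There is a partition $\mathcal P$ of $[0,1]^d$ into at most $2^{d+3}\lambda^{-d/(2k)}$ cubes, depending only on $\mu$ and $\lambda$, such that*

$$\mathbf EL_{i,Q}\le c_1/n\qquad(Q\in\mathcal P,\ n\ge1,\ 1\le i\le n),$$

*where $c_1$ depends only on $d$ and $k$.*

**Proof.** Starting from $[0,1]^d$, split a cube $Q$ of side $s$ into $2^d$ disjoint cubes of side $s/2$ whenever $\mu(Q)s^{2k-d}>\lambda$. The number of cubes of side $s$ that get split is at most $s^{-d}$. It is also at most $s^{2k-d}/\lambda$, because their masses sum to at most one. Use the first bound for $s>\lambda^{1/(2k)}$ and the second otherwise. The two geometric series show that at most $4\lambda^{-d/(2k)}$ cubes are split. The unsplit cubes therefore form a partition $\mathcal P$ of the stated size.

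Fix $Q\in\mathcal P$ of side $s$. Let $n_Q=\sum_{i\le n}I_Q(X_i)$ and $\rho^2=c_0s^{2k-d}/(n\lambda)$. Since $Q$ was not split, $\mathbf E\{n_Q\rho^2\}\le c_0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the space of vectors $(I_Q(X_i)p(X_i))_{i\le n}$, where $p$ is a polynomial of degree less than $k$. Its trace is at most $l=\binom{d+k-1}{d}$.

Suppose that $S_Q(u)\le1$. By the Sobolev inequality, $|u-p|\le\rho$ on $Q$ for such a polynomial $p$. The corresponding vector $v$ satisfies $\|v\|_2\le1+\sqrt{n_Q}\,\rho$. Also $|v_i|\le\sqrt{\Pi_{ii}}\,\|v\|_2$, because $v=\Pi v$. Thus

$$I_Q(X_i)|u(X_i)|\le\sqrt{\Pi_{ii}}\,(1+\sqrt{n_Q}\,\rho)+I_Q(X_i)\rho.$$

Squaring, taking the supremum over $u$ and summing over $i$ gives

$$\sum_{i=1}^nL_{i,Q}\le3l(1+n_Q\rho^2)+3n_Q\rho^2.$$

The right side has mean at most $c_1:=3l(1+c_0)+3c_0$, and the $n$ scores have the same distribution. □

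Now fix $\beta\ge2$ and put

$$\|u\|_n^2=\frac1n\sum_{i=1}^nu(X_i)^2+\lambda J^2(u),$$

$$U_n=\sup_u\Big\{\frac2n\sum_{i=1}^ne_iu(X_i)-\|u\|_n^2\Big\},\qquad V_n=\sup_u\Big\{\int\min(u^2,\beta^2)\,d\mu-16c_1\|u\|_n^2\Big\}.$$

Both suprema are nonnegative. The first measures how well the noise can be fitted. The second measures how much of the truncated $L_2$ norm the sample can miss. Note that $\sum_{Q\in\mathcal P}S_Q(u)\le n\|u\|_n^2$.

**Lemma 2** *Let $M=\|e_1\|_{L_q}<\infty$ for some $q>2$, let $n\geq1$, and put $\eta=1/(n\lambda^{d/(2k)})$. Then*

$$\mathbf E\sup_{\nu\ge n}U_\nu\le c_2M^2\eta^{1/2-1/q},\qquad\mathbf E\sup_{\nu\ge n}V_\nu\le c_2\Big(\eta\beta^2\log\beta+\frac1\beta\Big),$$

*where $c_2$ depends only on $d$, $k$ and $q$.*

**Proof.** *Step 1: the bound for $U_n$.* Let $L_i=\sum_{Q\in\mathcal P}L_{i,Q}$. At most one term is nonzero, so $L_i\le1$. Moreover $u(X_i)^2\le nL_i\|u\|_n^2$, and Lemma 1 gives $\mathbf EL_i\le2^{d+3}c_1\eta$.

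Consider the Hilbert space generated by the seminorm $\|\cdot\|_n$. By the Riesz theorem it contains elements $\phi_i$ with $u(X_i)=\langle\phi_i,u\rangle_n$ and $\|\phi_i\|_n^2\le nL_i$. Completing the square, we get

$$U_n=\Big\|\frac1n\sum_{i=1}^ne_i\phi_i\Big\|_n^2,\qquad\text{so that}\qquad\frac1n\sum_{i=1}^ne_iu(X_i)\le\sqrt{U_n}\,\|u\|_n.\tag{5}$$

The coefficients of this quadratic form in the $e_i$ are bounded functions of $X_1,\dots,X_n$, measurable by polarization. Given $X_1,\dots,X_n$, the $e_i$ are independent and centered. So the mixed terms have mean zero, and Hölder's inequality together with $L_1\le1$ yields

$$\mathbf EU_n\le\mathbf E\{e_1^2L_1\}\le M^2(2^{d+3}c_1\eta)^{1-2/q}.$$

From $2e_iu(X_i)-u(X_i)^2\le e_i^2$ we also get $U_n\le\frac1n\sum_ie_i^2$, hence $\|U_n\|_{L_{q/2}}\le M^2$. With $\gamma=2q/(q+2)>1$, Hölder's inequality gives

$$\|U_n\|_{L_\gamma}\le\|U_n\|_{L_1}^{1/2}\,\|U_n\|_{L_{q/2}}^{1/2}\le M^2(2^{d+3}c_1\eta)^{1/2-1/q}.\tag{6}$$

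*Step 2: the bound for $V_n$.* Let $r=\lceil48\log\beta\rceil\le50\log\beta$, and suppose first that $r\le n$. Choose $r$ disjoint blocks $B\subseteq\{1,\dots,n\}$ of size $b=\lfloor n/r\rfloor$, so that $n<r(b+1)\le2n$. Fix $Q\in\mathcal P$ and define, for $x\in Q$,

$$R_B(u)=\sum_{i\in B}I_Q(X_i)u(X_i)^2+(b+1)\lambda J_Q^2(u),\qquad\ell_B(x)=\sup_u\frac{u(x)^2}{u(x)^2+R_B(u)}.$$

This is the leverage score that $x$ would receive if it were added to the block. By Lemma 1 for samples of size $b+1$, the variable $Z_B=\int_Q\ell_B\,d\mu$ has mean at most $c_1/(b+1)\le c_1r/n$.

The map $y\mapsto y/(y+R_B(u))$ is nondecreasing on $[0,\infty)$. Hence $y=\min(u(x)^2,\beta^2)$ satisfies $y\le\ell_B(x)(y+R_B(u))\le\ell_B(x)(\beta^2+R_B(u))$. Integration gives

$$\int_Q\min(u^2,\beta^2)\,d\mu\le Z_B\,(\beta^2+R_B(u))\qquad\text{for all }u\text{ and all }B.\tag{7}$$

Call $B$ good if $Z_B\le2c_1r/n$. The blocks are independent, and by Markov's inequality each is good with probability at least $1/2$. Thus the event $F_Q$ that fewer than $r/4$ blocks are good has probability at most $e^{-r/8}$.

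We have $\sum_BR_B(u)\le2S_Q(u)$. Outside $F_Q$ there is therefore, for every $u$, a good block with $R_B(u)\le8S_Q(u)/r$, and we apply (7) to it. On $F_Q$ we bound the integral by $\beta^2\mu(Q)$. In both cases

$$\int_Q\min(u^2,\beta^2)\,d\mu\le\frac{16c_1}nS_Q(u)+\frac{2c_1r\beta^2}n+\beta^2\mu(Q)I_{F_Q}.$$

Summation over $Q$ gives $V_n\le2^{d+4}c_1r\beta^2\eta+\beta^2\sum_Q\mu(Q)I_{F_Q}$. By Minkowski's inequality and $e^{-r/16}\le\beta^{-3}$,

$$\|V_n\|_{L_2}\le2^{d+4}c_1r\beta^2\eta+1/\beta.\tag{8}$$

If $r>n$, then $r\eta>1$, and (8) follows from $V_n\le\beta^2$ and $c_1\geq1$.

*Step 3: all sample sizes at once.* Both $U_\nu$ and $V_\nu$ have the form $\sup_u\frac1\nu\sum_{i\le\nu}G_u(X_i,Y_i)$, with integrable functions $G_u$ that do not depend on $\nu$. Let $\mathcal G_\nu$ be generated by the functions of the whole sequence that are symmetric in its first $\nu$ terms. These $\sigma$-fields decrease, and by symmetry

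$$\frac1\nu\sum_{i=1}^\nu G_u(X_i,Y_i)=\mathbf E\Big\{\frac1n\sum_{i=1}^nG_u(X_i,Y_i)\,\Big|\,\mathcal G_\nu\Big\}\qquad(\nu\ge n).$$

Consequently $U_\nu\le\mathbf E\{U_n|\mathcal G_\nu\}$ and $V_\nu\le\mathbf E\{V_n|\mathcal G_\nu\}$. Doob's inequality, (6) and (8) now give both assertions. □

**Proof of Theorem 1.** The criterion (1) and the loss are sums over components, so we may take the response to be scalar. Fix $t$ and $\epsilon>0$. By the Weierstrass theorem and a smooth cutoff, there is $g\in C_c^\infty(\mathbb R^d)$ with $|g-m(t,\cdot)|\le\epsilon$ on $[0,1]^d$. Call frame $j$ active if $|t-t_j|\le ah_N$.

By (3) and (A4), the following hold for all large $N$: $\lambda_{max}(N)\le1$, $\beta_N\ge2$, and on $[0,1]^d$ both $|g|\le\beta_N$ and $|g-m(t_j,\cdot)|\le2\epsilon$ for every active $j$.

Fix an active frame, omit the superscript $(t_j)$, and write $\nu=n_{t_j}$. Define $\|\cdot\|_\nu$, $U_\nu$ and $V_\nu$ for this frame with $\lambda=\lambda_{min}(N)$ and $\beta=\beta_N$. Put $u=\tilde m_j-g$ and

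$$\Delta^2=\frac1\nu\sum_{i=1}^\nu u(X_i)^2+\lambda_{t_j}J^2(u)\ge\|u\|_\nu^2.$$

The derivative of (1) at $\tilde m_j$ in the direction $u$ vanishes. With $\langle\cdot,\cdot\rangle_J$ the bilinear form of $J^2$, this says that

$$\Delta^2=\frac1\nu\sum_{i=1}^\nu e_iu(X_i)+\frac1\nu\sum_{i=1}^\nu\big(m(t_j,X_i)-g(X_i)\big)u(X_i)-\lambda_{t_j}\langle g,u\rangle_J.$$

By (5), the first term is at most $\sqrt{U_\nu}\,\Delta$. By the Cauchy–Schwarz inequality, the other two together are at most $(4\epsilon^2+\lambda_{t_j}J^2(g))^{1/2}\Delta$. Therefore

$$\|u\|_\nu^2\le\Delta^2\le2U_\nu+8\epsilon^2+2\lambda_{max}(N)J^2(g).\tag{9}$$

Since $|g|\le\beta_N$, we have $|m_j-g|\le\min(|u|,2\beta_N)$ on $[0,1]^d$. In particular, replacing $\mu_t$ by $\mu_{t_j}$ changes the integral of $|m_j-g|^2$ by at most $4\beta_N^2\delta_N(t)$. The definition of $V_\nu$ then gives

$$\int|m_j-g|^2\,d\mu_t\le4V_\nu+64c_1\|u\|_\nu^2+4\beta_N^2\delta_N(t).\tag{10}$$

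Inequalities (9) and (10) hold pathwise, however $\nu$ and $\lambda_{t_j}$ were chosen. Apply Lemma 2 with $n=n_{min}(N)$ and $M\le2\sup_s\|Y_s\|_{L_q}$. By (3) and (4), $\mathbf EU_\nu$ and $\mathbf EV_\nu$ tend to zero uniformly in $j$. With (3) and (A5) we conclude that

$$\limsup_{N\to\infty}\ \max_{j\text{ active}}\mathbf E\int|m_j-g|^2\,d\mu_t\le512c_1\epsilon^2.$$

Finally, $\hat m_N(t,\cdot)$ is a convex combination of the active $m_j$ with deterministic weights. By Jensen's inequality and $|g-m(t,\cdot)|\le\epsilon$,

$$\limsup_{N\to\infty}\mathbf E\int|\hat m_N(t,x)-m(t,x)|^2\,\mu_t(dx)\le(2+1024c_1)\epsilon^2.$$

Since $\epsilon$ was arbitrary, the theorem follows. □
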